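# On a Short Proof of the Convergence of Halpern's Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Izuchukwu, Ogwo and Mewomo proved a strong convergence theorem for a Halpern-type proximal point algorithm in complete $p$-uniformly convex metric spaces with parameter $c\ge 2$. The algorithm finds a fixed point of a nonexpansive mapping that also minimizes finitely many proper convex lower semicontinuous functions, provided such a point exists. We give a short proof of their theorem, starting from the definitions. It uses no $\Delta$-convergence, Banach limits, implicit iteration or Maingé-type lemma, and it needs no preliminary bound on the iterates. The same argument allows the resolvent parameters to tend to zero, if they do so slowly enough relative to the anchor weights.

**MSC:** 47H09; 47H10; 47J25; 90C25

**Keywords:** $p$-uniformly convex metric spaces; Hadamard spaces; Halpern iteration; proximal point algorithm; asymptotic center

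## 1. Introduction

Let $f_1,\dots,f_N$ be convex functions on a geodesic space $X$, and let $T:X\to X$ be nonexpansive, with fixed point set $F(T)$. We consider the problem of finding a point of
$$\Gamma:=F(T)\cap\bigcap_{i=1}^N\operatorname{argmin}f_i .$$
For one function on a Hilbert space, the classical method is the Proximal Point Algorithm (PPA) of Martinet [15] and Rockafellar [17], whose convergence is in general only weak. Kamimura and Takahashi [9] and Xu [22] obtained strong convergence by combining it with the anchored iteration of Halpern [7]. Later, Saejung [18] carried Halpern's iteration to Hadamard spaces (complete CAT(0) spaces), and Bačák [2] did the same for the PPA.

Following Naor and Silberman [16], a geodesic space is called *$p$-uniformly convex with parameter $c>0$*, where $p>1$, if
$$d(v,(1-t)x\oplus ty)^p\le(1-t)d(v,x)^p+t\,d(v,y)^p-\frac c2\,t(1-t)d(x,y)^p \tag{1.1}$$
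for all $v,x,y\in X$ and $t\in[0,1]$. In this setting Kuwae [13] studied the $p$-resolvent
$$J^f_\lambda x=\operatorname*{argmin}_{v\in X}\Big(f(v)+\frac1{p\lambda^{p-1}}d(v,x)^p\Big),\qquad\lambda>0. \tag{1.2}$$
Izuchukwu, Ogwo and Mewomo [8] used it to obtain the following result.

**Theorem 1.1** ([8, Theorem 3.5]). *Let $p>1$, and let $X$ be a complete $p$-uniformly convex metric space with parameter $c\ge2$. Suppose that $f_1,\dots,f_N:X\to(-\infty,\infty]$ are proper, convex and lower semicontinuous, that $T:X\to X$ is nonexpansive, and that $\Gamma\ne\emptyset$. Given $u,x_1\in X$, define*
$$\begin{cases}y_n=J^{f_N}_{\lambda_n^{(N)}}\circ\cdots\circ J^{f_1}_{\lambda_n^{(1)}}(x_n),\\[2pt] x_{n+1}=\alpha_nu\oplus(1-\alpha_n)\big[\beta_nx_n\oplus(1-\beta_n)Ty_n\big],\quad n\ge1,\end{cases} \tag{1.3}$$
*where $\alpha_n,\beta_n\in(0,1)$ and*
$$\alpha_n\to0,\qquad\sum_{n=1}^\infty\alpha_n=\infty,\qquad0<a\le\beta_n\le b<1,\qquad\lambda_n^{(i)}\ge\lambda^{(i)}>0 .$$
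*Then $\{x_n\}$ converges strongly to $P_\Gamma u$, the point of $\Gamma$ nearest to $u$.*

Our aim is a simpler proof of this theorem. We read one step of (1.3) as a penalty method for minimizing $d(u,\cdot)^p$ over $\Gamma$. The error term of the step involves the sum of this objective and a residual whose weight tends to infinity. Along any subsequence on which the sum is bounded, the points involved are bounded and almost solve the problem. Their asymptotic center then solves it exactly, and this gives the one estimate needed for convergence.

Section 2 contains two elementary lemmas and a comparison with earlier proofs. In Section 3 we prove Theorem 1.1, under weaker conditions on the parameters. Section 4 illustrates these conditions, and Section 5 concludes. All the lemmas we use are proved here.

## 2. Preliminaries

### 2.1. Geodesic Spaces

A metric space is *geodesic* if any two points $x,y$ are the endpoints of an isometric copy of $[0,d(x,y)]$. The point of this segment at distance $t\,d(x,y)$ from $x$ is written $(1-t)x\oplus ty$. Under (1.1) the segment is unique (see [1]). A mapping $T$ is *nonexpansive* if $d(Tx,Ty)\le d(x,y)$ for all $x,y$.

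From now on, $p>1$ and $X$ is a complete $p$-uniformly convex metric space with parameter $c\ge2$. In particular,
$$d(v,(1-t)x\oplus ty)^p+t(1-t)d(x,y)^p\le(1-t)d(v,x)^p+t\,d(v,y)^p. \tag{2.1}$$

### 2.2. Convex Functions and Resolvents

A function $g:X\to(-\infty,\infty]$ is *proper* if it is finite somewhere, *lower semicontinuous* if its sublevel sets are closed, and *convex* if it is convex along every geodesic. We call it *strongly convex* if
$$g((1-t)x\oplus ty)+t(1-t)d(x,y)^p\le(1-t)g(x)+t\,g(y)$$
for all $x,y\in X$ and $t\in(0,1)$. Thus (2.1) says that $d(v,\cdot)^p$ is strongly convex. The next lemma and its proof are standard (see [4] for Hadamard spaces).

**Lemma 2.1.** *If $g:X\to[0,\infty]$ is proper, lower semicontinuous and strongly convex, then it has a unique minimizer $m$, and*
$$g(m)+d(m,v)^p\le g(v)\qquad\forall v\in X .$$

*Proof.* Let $\mu=\inf g$ and choose $v_k$ with $g(v_k)\to\mu$. Strong convexity with $t=\frac12$ gives
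$$\tfrac14d(v_j,v_k)^p\le\tfrac12g(v_j)+\tfrac12g(v_k)-\mu .$$
So $\{v_k\}$ converges to some $m$, and $g(m)=\mu$ by lower semicontinuity. For $v\in X$ and $t\in(0,1)$, strong convexity gives $\mu+t(1-t)d(m,v)^p\le(1-t)\mu+t\,g(v)$, that is, $\mu+(1-t)d(m,v)^p\le g(v)$. Letting $t\to0$ proves the inequality, which implies uniqueness. ∎

Let $f:X\to[0,\infty]$ be proper, convex and lower semicontinuous. Lemma 2.1, applied to $g=p\lambda^{p-1}f+d(x,\cdot)^p$, shows that $w=J^f_\lambda x$ is well defined, that $f(w)<\infty$, and that
$$p\lambda^{p-1}f(w)+d(x,w)^p+d(w,v)^p\le p\lambda^{p-1}f(v)+d(x,v)^p\qquad\forall v\in X. \tag{2.2}$$
This familiar inequality (compare [3, Lemma 3.2]) is all that we need to know about resolvents.

### 2.3. Some Remarks on Earlier Proofs

**Remark 2.2.** If $X$ has two distinct points $x,y$, then $c\ge2$ forces $p=c=2$. Indeed, take $t=\frac12$ in (1.1). Choosing $v=x$ gives $2^{-p}\le\frac12-\frac c8\le\frac14$, and choosing $v$ to be the midpoint gives $\frac14\le\frac c8\le2^{-p}$. (For restrictions of this kind on $p$ and $c$, see also [12].)

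So Theorem 1.1 is a theorem about Hadamard spaces. Our proof does not use this fact, but it should therefore be compared with the proofs available in those spaces as well as with [8].

**Remark 2.3.** The shortest earlier route known to us is that of Khatibzadeh and Mohebbi [10, Theorem 2.3]. They prove the convergence of Halpern's iteration for a strongly quasi-nonexpansive sequence of mappings satisfying a demiclosedness condition. To deduce Theorem 1.1, one must also verify these two hypotheses for the composite mappings in (1.3).

Chaipunya and Kohsaka [5] use similar tools for monotone vector fields. Sipoş [20, Theorem 3.4] treats one abstract family of resolvents by a different route. The ingredients compare as follows.

| Ingredient | [8] | [10] | [20] | Here |
|---|---|---|---|---|
| Preliminary bound on the iterates | yes | yes | yes | no |
| Subsequence lemma of Maingé [14] or Saejung–Yotkaew [19] | yes | yes | yes | no |
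| Projection theorem for the solution set | yes | yes | yes | no |
| $\Delta$-compactness and $\Delta$-lower semicontinuity | yes | yes | no | no |
| Convergence of an implicit iteration | yes | no | yes | no |
| Comparison of resolvents of different orders | yes | no | yes | no |
| Banach limits | yes | no | no | no |

No heavier tool takes their place. We use (2.2), one asymptotic center and Lemma 2.5 below, all of which already underlie [10]. There, $\Delta$-convergence is defined through asymptotic centers, and the lemma of [19] contains Lemma 2.5 as a special case.

**Remark 2.4.** The individual devices in our proof have precedents.

- Obtaining a fixed point as an asymptotic center is Edelstein's idea [6]. Kimura and Kohsaka [11] use a related function to obtain minimizers.
- Applying (2.1) to the anchoring step, with its negative term retained, is done in [8, 10, 18].
- Keeping a residual divided by $\alpha_n$ inside the error term is known in Hilbert spaces. We recall it from work of Wang, Xu and their coauthors, such as [21], and make no claim about its first appearance.

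Our contribution is to combine them so that the steps listed in Remark 2.3 become unnecessary.

The last preliminary is a well-known fact about real sequences (see [22]).

**Lemma 2.5.** *Let $a_n\ge0$, $\alpha_n\in(0,1)$ and $b_n\in\mathbb R$ satisfy $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n$. If $\sum_n\alpha_n=\infty$ and $\limsup_n b_n\le0$, then $a_n\to0$.*

*Proof.* Given $\varepsilon>0$, choose $k$ with $b_n\le\varepsilon$ for all $n\ge k$. For such $n$,
$$a_{n+1}-\varepsilon\le(1-\alpha_n)(a_n-\varepsilon)\le\dots\le(a_k-\varepsilon)\prod_{j=k}^n(1-\alpha_j).$$
The product tends to $0$, so $\limsup_n a_n\le\varepsilon$. ∎

## 3. Main Results

Let $X$, $T$, $f_1,\dots,f_N$ and $\Gamma\neq\emptyset$ be as in Theorem 1.1. Subtracting a constant from $f_i$ changes neither its resolvents nor $\Gamma$, so we assume that $\min f_i=0$ for every $i$. Then $z\in\Gamma$ if and only if $Tz=z$ and $f_1(z)=\dots=f_N(z)=0$.

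**Lemma 3.1.** *Let $\{z_k\}$ be a bounded sequence with $d(z_k,Tz_k)\to0$. Suppose that for each $i=1,\dots,N$ there are points $w_k^i$ with $d(w_k^i,z_k)\to0$ and $f_i(w_k^i)\to0$. Then there is $z\in\Gamma$ such that*
$$d(v,z)^p\le\limsup_{k\to\infty}d(v,z_k)^p\qquad\forall v\in X .$$

*Proof.* Put $\varphi(v)=\limsup_kd(v,z_k)^p$. This function is finite, and it is continuous because $\varphi^{1/p}$ is $1$-Lipschitz. It is strongly convex by (2.1). Lemma 2.1 gives a point $z$ with
$$\varphi(z)+d(z,v)^p\le\varphi(v)\qquad\forall v\in X. \tag{3.1}$$
Since $\varphi(z)\ge0$, it remains only to show that $z\in\Gamma$. Note that $\varphi$ is unchanged if $z_k$ is replaced by $Tz_k$ or by $w_k^i$ in its definition.

From $d(Tz,Tz_k)\le d(z,z_k)$ we get $\varphi(Tz)\le\varphi(z)$, so $Tz=z$ by (3.1).

Next fix $i$ and let $w=J_1^{f_i}z$. By (2.2) with $x=z$ and $v=w_k^i$,
$$pf_i(w)+d(w,w_k^i)^p\le pf_i(w_k^i)+d(z,w_k^i)^p .$$
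Taking upper limits gives $pf_i(w)+\varphi(w)\le\varphi(z)$. By (3.1), $pf_i(w)+d(z,w)^p\le0$. Hence $w=z$ and $f_i(z)=0$. ∎

We now prove the convergence theorem, under the conditions on the parameters that the argument uses.

**Theorem 3.2.** *Let $p>1$, and let $X$ be a complete $p$-uniformly convex metric space with parameter $c\ge2$. Let $f_1,\dots,f_N$ be proper, convex and lower semicontinuous, let $T$ be nonexpansive, and suppose that $\Gamma\ne\emptyset$. Given $u,x_1\in X$, define $\{x_n\}$ by (1.3), with $\alpha_n,\beta_n\in(0,1)$ and $\lambda_n^{(i)}>0$. Put*
$$\kappa_n=(1-\beta_n)\min\big\{\beta_n,(\lambda_n^{(1)})^{p-1},\dots,(\lambda_n^{(N)})^{p-1}\big\},$$
*and assume that*
$$\sum_{n=1}^\infty\alpha_n=\infty\qquad\text{and}\qquad\frac{\alpha_n}{\kappa_n}\to0 .$$
*Then $\Gamma$ has a unique point $P_\Gamma u$ nearest to $u$, and $\{x_n\}$ converges strongly to it.*

*Proof.* Let $\rho=\inf_{z\in\Gamma}d(u,z)^p$. Lemma 3.1, applied to a minimizing sequence $\{z_k\}$ in $\Gamma$ with $w_k^i=z_k$, shows that the infimum is attained. Let $q\in\Gamma$ be any point attaining it, and put $a_n=d(x_n,q)^p$. We show that $a_n\to0$. This also proves that $q$ is unique, since $\{x_n\}$ does not depend on $q$.

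Write
$$w_n^0=x_n,\qquad w_n^i=J^{f_i}_{\lambda_n^{(i)}}w_n^{i-1}\quad(1\le i\le N),\qquad z_n=\beta_nx_n\oplus(1-\beta_n)Ty_n,$$
so that $y_n=w_n^N$. Define the residual
$$r_n=d(x_n,Ty_n)^p+\sum_{i=1}^N\Big(f_i(w_n^i)+d(w_n^{i-1},w_n^i)^p\Big).$$
Apply (2.2) with $v=q$ to each of the $N$ resolvent steps and add. Since $f_i(q)=0$ and $Tq=q$, we get
$$d(Ty_n,q)^p\le d(y_n,q)^p\le a_n-\sum_{i=1}^N\Big(p(\lambda_n^{(i)})^{p-1}f_i(w_n^i)+d(w_n^{i-1},w_n^i)^p\Big).$$
By (2.1) and the definition of $\kappa_n$, it follows that
$$d(z_n,q)^p\le\beta_na_n+(1-\beta_n)d(Ty_n,q)^p-\beta_n(1-\beta_n)d(x_n,Ty_n)^p\le a_n-\kappa_nr_n .$$
Applying (2.1) to $x_{n+1}=\alpha_nu\oplus(1-\alpha_n)z_n$ now gives
$$\begin{aligned}a_{n+1}&\le\alpha_n\rho+(1-\alpha_n)(a_n-\kappa_nr_n)-\alpha_n(1-\alpha_n)d(u,z_n)^p\\&=(1-\alpha_n)a_n+\alpha_n\big(\rho-(1-\alpha_n)s_n\big),\end{aligned} \tag{3.2}$$
where
$$s_n=d(u,z_n)^p+\frac{\kappa_n}{\alpha_n}\,r_n .$$
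Since $\kappa_n<1$, we have $\alpha_n\to0$. By (3.2) and Lemma 2.5, it therefore suffices to prove that $\sigma:=\liminf_ns_n\ge\rho$.

We may assume that $\sigma<\infty$. Choose a subsequence along which $s_n\to\sigma$, and take all the remaining limits along it. On this subsequence $\{z_n\}$ is bounded, because $d(u,z_n)^p\le s_n$, and
$$r_n\le\frac{\alpha_n}{\kappa_n}\,s_n\to0 .$$
Every term of $r_n$ is nonnegative, and $d(x_n,z_n)\le d(x_n,Ty_n)$. Hence $f_i(w_n^i)\to0$ for each $i$, and all distances between the points $w_n^0,\dots,w_n^N,Ty_n,z_n$ tend to $0$. In particular, $d(w_n^i,z_n)\to0$ and
$$d(z_n,Tz_n)\le d(z_n,Ty_n)+d(y_n,z_n)\to0 .$$
Lemma 3.1 now gives a point $z\in\Gamma$ with
$$\rho\le d(u,z)^p\le\limsup d(u,z_n)^p\le\lim s_n=\sigma .\qquad∎$$

**Proof of Theorem 1.1.** Under its hypotheses,
$$\kappa_n\ge(1-b)\min\{a,(\lambda^{(1)})^{p-1},\dots,(\lambda^{(N)})^{p-1}\}>0 .$$
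So $\alpha_n/\kappa_n\to0$, and Theorem 3.2 applies. ∎

Theorem 3.2 also covers resolvent parameters that tend to zero.

**Corollary 3.3.** *Let $X$ be a Hadamard space, with $p=c=2$. Then Theorem 1.1 remains true when the condition $\lambda_n^{(i)}\ge\lambda^{(i)}>0$ is replaced by $\lambda_n^{(i)}>0$ and $\alpha_n/\lambda_n^{(i)}\to0$ for each $i$.*

*Proof.* We have $\alpha_n/\kappa_n\le(1-b)^{-1}\max\{\alpha_n/a,\ \alpha_n/\lambda_n^{(1)},\dots,\alpha_n/\lambda_n^{(N)}\}\to0$. ∎

## 4. Examples

Take $X=\mathbb R$, $p=c=2$, $N=1$, $f_1(x)=x^2/2$, and let $T$ be the identity. Then $\Gamma=\{0\}$ and $J^{f_1}_\lambda x=x/(1+\lambda)$. In both examples, let $u=1$, $x_1=\frac12$, $\alpha_n=\frac1{n+3}$ and $\beta_n=\frac12$.

**Example 4.1.** Let $\lambda_n^{(1)}=1/\sqrt n$. Theorem 1.1 does not apply, but $x_n\to0$ by Corollary 3.3.

**Example 4.2.** Let $\lambda_n^{(1)}=2/n$. Then $\kappa_n=1/n$ for $n\ge4$, so $\alpha_n/\kappa_n\to1$. The iteration (1.3) reads
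$$x_{n+1}=\frac{1+(n+1)x_n}{n+3},$$
and hence $x_n=\frac12\notin\Gamma$ for all $n$. Thus the condition $\alpha_n/\kappa_n\to0$ in Theorem 3.2 cannot be weakened to boundedness of $\alpha_n/\kappa_n$, even when $\alpha_n\to0$.

## 5. Conclusion

The main theorem of [8] follows from the recursion (3.2) and one elementary fact about strongly convex functions, Lemma 2.1. That lemma supplies the resolvents and their basic inequality. Through Lemma 3.1, it also supplies the nearest point of $\Gamma$ and the lower bound for $s_n$. The parameters $\beta_n$ and $\lambda_n^{(i)}$ enter only through $\kappa_n$, so the uniform bounds imposed on them in [8] can be replaced by the single condition $\alpha_n/\kappa_n\to0$.

## References

[1] D. Ariza-Ruiz, G. López-Acedo, A. Nicolae, The asymptotic behavior of the composition of firmly nonexpansive mappings, arXiv:1411.6779.

[2] M. Bačák, The proximal point algorithm in metric spaces, Israel J. Math. 194 (2013) 689–701.

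[3] M. Bačák, Computing medians and means in Hadamard spaces, SIAM J. Optim. 24 (2014) 1542–1566.

[4] M. Bačák, Convex Analysis and Optimization in Hadamard Spaces, De Gruyter, Berlin, 2014.

[5] P. Chaipunya, F. Kohsaka, The proximal point method and its two variants for monotone vector fields in Hadamard spaces, arXiv:2605.01354.

[6] M. Edelstein, The construction of an asymptotic center with a fixed-point property, Bull. Amer. Math. Soc. 78 (1972) 206–208.

[7] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967) 957–961.

[8] C. Izuchukwu, G.N. Ogwo, O.T. Mewomo, On Halpern's proximal point algorithm in $p$-uniformly convex metric spaces, Thai J. Math. 22 (2) (2024) 335–361.

[9] S. Kamimura, W. Takahashi, Approximating solutions of maximal monotone operators in Hilbert spaces, J. Approx. Theory 106 (2000) 226–240.

[10] H. Khatibzadeh, V. Mohebbi, On the iterations of a sequence of strongly quasi-nonexpansive mappings with applications, arXiv:1611.02979.

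[11] Y. Kimura, F. Kohsaka, Two modified proximal point algorithms for convex functions in Hadamard spaces, Linear Nonlinear Anal. 2 (2016) 69–86.

[12] K. Kuwae, Jensen's inequality on convex spaces, Calc. Var. Partial Differential Equations 49 (2014) 1359–1378.

[13] K. Kuwae, Resolvent flows for convex functionals and $p$-harmonic maps, Anal. Geom. Metr. Spaces 3 (2015) 46–72.

[14] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal. 16 (2008) 899–912.

[15] B. Martinet, Régularisation d'inéquations variationnelles par approximations successives, Rev. Française Informat. Recherche Opérationnelle 4 (1970) 154–158.

[16] A. Naor, L. Silberman, Poincaré inequalities, embeddings, and wild groups, Compos. Math. 147 (2011) 1546–1572.

[17] R.T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976) 877–898.

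[18] S. Saejung, Halpern's iteration in CAT(0) spaces, Fixed Point Theory Appl. 2010 (2010) Article ID 471781.

[19] S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, Nonlinear Anal. 75 (2012) 742–750.

[20] A. Sipoş, Abstract strongly convergent variants of the proximal point algorithm, arXiv:2108.13994.

[21] Y. Wang, F. Wang, H.-K. Xu, Error sensitivity for strongly convergent modifications of the proximal point algorithm, J. Optim. Theory Appl. 168 (2016) 901–916.

[22] H.-K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002) 240–256.
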